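# A short self-contained proof of uniform sampling for the Curveball algorithm

Claude

*Autonomous unpublished manuscript*

The Curveball algorithm randomizes a binary matrix with at least two rows while preserving its row sums and column sums. Carstens [Phys. Rev. E **91**, 042812 (2015)] proved that it converges to the uniform distribution, using Ryser's interchange theorem and the convergence theorem for finite Markov chains. In this paper, we prove the same result, for all feasible row and column sums, without either theorem. The proof consists of a count in two rows and one extremal choice of a pair of matrices. Like the original proof, it does not estimate the mixing time.

## I. INTRODUCTION

Uniformly random binary matrices with prescribed row and column sums serve as null models in ecology and in the study of networks [1,2]. They are commonly sampled with a Markov chain. In the switching method, a step exchanges one pair of ones between two rows. In the Curveball algorithm of Strona *et al.* [3], anticipated by Verhelst [4], a step redistributes all the ones that two rows do not share.

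Carstens [5] proved that the Curveball algorithm converges to the uniform distribution. That proof computes the transition probabilities, obtains irreducibility from Ryser's theorem that switches connect all matrices with the same sums [6], and applies the convergence theorem for irreducible aperiodic chains. The same plan was later used for other Curveball algorithms [7]. Fu, Qin, and Wang [8] recently proved the much stronger result that the chain on $n$ rows has spectral gap at least $\binom{n}{2}^{-1}$. Their argument is considerably longer, and it too quotes Ryser's theorem.

Here we give a direct proof. Among the pairs of matrices whose probabilities differ most in the long run, we take a pair that disagrees in the fewest entries. A step applied to either matrix gives another pair whose probabilities differ most. However, if the two matrices are distinct, some such step brings them closer. Hence they coincide, and the largest difference is zero.

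The ideas behind this argument have precedents. The description of a step as a uniform choice from an equivalence class is taken from Refs. [4,9]. Reducing the distance between two tables by moving either one is the method of Takemura and Aoki [10]. The closest earlier work is that of Hara and Takemura [11, Theorem 2.1 and Sec. 3.1], who apply this method to binary matrices. The statement of Lemma II.1 below, and its idea of correcting three entries out of four, are essentially theirs. Following two independent copies of a chain goes back to Doeblin [12], and the maximum principle for averages is standard [13]. Our contribution is the direct count that proves the lemma, and the extremal argument that leads from it straight to convergence. No cited result is used in the proof.

Section II describes the algorithm and contains the whole proof. Section III extends it to some modified algorithms, Sec. IV compares it with earlier proofs, and Sec. V concludes.

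## II. THE CURVEBALL ALGORITHM

Let $S$ be the set of all binary $n\times m$ matrices with given row sums $r_1,\dots,r_n$ and given column sums. We assume that $S$ is nonempty and that $n\geq2$, so that the algorithm can be run.

### A. Description of a trade

For $A\in S$, let $A_i$ be the set of columns in which row $i$ has a one, and write $A_{i-j}=A_i\setminus A_j$. One step of the algorithm, called a *trade*, proceeds as follows. (a) Choose two distinct rows $i$ and $j$ uniformly at random. (b) Leave $A_i\cap A_j$ in both rows, and pool the indices in $A_{i-j}\cup A_{j-i}$. (c) Give a uniformly random subset of the pool, of size $|A_{i-j}|$, to row $i$, and give the rest to row $j$. We write $P_{AB}$ for the probability that a trade turns $A$ into $B$.

For fixed $i$ and $j$, the outcomes are exactly the matrices in $S$ that agree with $A$ outside these two rows. Indeed, the column sums force rows $i$ and $j$ of such a matrix to have the same intersection and union as in $A$, and its row sums then show that it arises from exactly one subset in step (c). Agreement outside rows $i$ and $j$ is an equivalence relation, so the trade picks a uniformly random member of the class of $A$. It is therefore as likely to take $A$ to $B$ as to take $B$ to $A$. Averaging over the row pairs, we find

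$$
P_{AB}=P_{BA},\qquad P_{AB}>0\ \text{ if $A$ and $B$ differ in at most two rows.}\tag{1}
$$

In particular, $P_{AA}>0$.

### B. Bringing two matrices closer

The *distance* between two matrices is the number of entries in which they disagree. A *switch* is a trade in which two rows exchange a single pair of indices.

**Lemma II.1.** Given two distinct matrices in $S$, some switch in one of them decreases their distance.

*Proof.* Take a column $k$ in which the matrices differ. It has the same sum in both, so there are two rows in which it reads $(1,0)$ in one matrix and $(0,1)$ in the other. Name the matrices $A$ and $B$ so that these two rows share no more indices in $A$ than in $B$. Then name the rows $i$ and $j$ so that $k\in A_{i-j}$ and $k\in B_{j-i}$. We have

$$
|A_{j-i}|=r_j-|A_i\cap A_j|\ \geq\ r_j-|B_i\cap B_j|=|B_{j-i}|.
$$

Since $k$ lies in $B_{j-i}$ but not in $A_{j-i}$, some $l$ lies in $A_{j-i}$ but not in $B_{j-i}$.

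In $A$, let row $i$ give $k$ to row $j$ in return for $l$. This switch flips four entries. At least three of them disagreed with $B$: both entries in column $k$ and, because $l\notin B_{j-i}$, at least one in column $l$. Hence the distance decreases. ■

### C. Proof of convergence to the uniform distribution

**Theorem II.2.** Let $n\geq2$ and let $S$ be nonempty. Start the Curveball algorithm from any matrix in $S$, or from any distribution on $S$, and let $p_t(A)$ be the probability of being at $A$ after $t$ trades. Then $p_t(A)\to1/|S|$ as $t\to\infty$, for every $A\in S$.

*Proof.* For $A,B\in S$, put

$$
g(A,B)=\limsup_{t\to\infty}\,|p_t(A)-p_t(B)|.
$$

The symmetry in Eq. (1) gives $p_{t+1}(A)=\sum_{A'}P_{AA'}\,p_t(A')$. Since each row of $P$ sums to one,

$$
p_{t+1}(A)-p_{t+1}(B)=\sum_{A',B'\in S}P_{AA'}P_{BB'}\,[\,p_t(A')-p_t(B')\,].
$$

This sum is finite, so

$$
g(A,B)\ \leq\ \sum_{A',B'\in S}P_{AA'}P_{BB'}\;g(A',B').\tag{2}
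$$

Among the pairs that maximize $g$, choose $(A,B)$ with the smallest distance. The right side of Eq. (2) is a weighted average of numbers no larger than $g(A,B)$. Hence every pair $(A',B')$ of positive weight also maximizes $g$. By Eq. (1), this includes every pair obtained by making a switch in one matrix and leaving the other unchanged. If $A\neq B$, Lemma II.1 provides such a pair at a smaller distance, contrary to our choice. Thus $A=B$, and the maximum of $g$ is $g(A,A)=0$. It follows that, for every $C\in S$,

$$
p_t(C)-\frac1{|S|}=\frac1{|S|}\sum_{D\in S}[\,p_t(C)-p_t(D)\,]\longrightarrow0.\qquad ■
$$

This is Theorem II.3 of Ref. [5]. The uniform distribution is stationary by symmetry, and it is the only stationary distribution because the limit does not depend on the start.

## III. MODIFYING THE ALGORITHM

The proof of Theorem II.2 uses only three properties of $P$, so it also establishes the following statement.

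**Corollary III.1.** A Markov chain on $S$ converges to the uniform distribution from every start if its transition matrix is symmetric, every state has a positive probability of being repeated, and every switch has a positive probability.

For example, the row pairs in step (a) may be chosen with any fixed positive probabilities. The corollary also covers the switching method that does nothing with probability $1/2$ and otherwise attempts a switch in a uniformly random $2\times2$ submatrix.

The condition on repeated states cannot simply be dropped. As shown in Ref. [5], if trades that change nothing are excluded, the chain on permutation matrices has period two. We do not treat such variants here.

## IV. COMPARISON TO EARLIER PROOFS

The simplest complete proof that we can assemble from earlier work has three parts: symmetry, connectivity, and convergence. We keep the first part, in the form of Refs. [4,9], which avoids the explicit transition probabilities of Ref. [5]. The savings are in the other two.

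*Connectivity.* The classical way to prove Ryser's theorem [6] is to move every matrix to a canonical one. One orders the rows by their sums, moves the ones of a column into the heaviest rows by repeating an exchange step, deletes that column, and applies induction with the new sums. Hara and Takemura [11] instead decompose the difference of two matrices into alternating cycles, using the Graver basis, and locate a switch along a cycle. The whole proof of Lemma II.1 is comparable to the single exchange step of the classical argument. It needs no canonical matrix, induction, or cycle decomposition.

*Convergence.* Given connectivity, one usually shows that some power of $P$ has only positive entries and then iterates a contraction or coupling estimate [13]. Alternatively, one diagonalizes $P$, uses connectivity to show that the eigenvalue $1$ is simple, and uses the fact that chains of this type have no negative eigenvalues [9,14]. Equation (2) and the extremal choice replace these steps. They require only one switch, so no path between two matrices is ever constructed. Irreducibility becomes a consequence of Theorem II.2.

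It is essential that Lemma II.1 may move either matrix, which is why we work with pairs. Consider

$$
A=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&0&1&0\\0&1&0&1\\1&0&1&0\\0&1&0&1\end{pmatrix}.
$$

Every row of $A$ disagrees with every row of $B$ in two entries. A trade between cyclically adjacent rows of $A$ can only keep or exchange those rows, so it leaves the distance at eight. In the other two row pairs, $\{1,3\}$ and $\{2,4\}$, the rows are complementary in $A$ and equal in $B$. After any trade between them, they still contain exactly one disagreement per column. Thus no trade brings $A$ closer to $B$. On the other hand, switching columns 2 and 3 in the first two rows of $B$ lowers the distance to six.

## V. CONCLUSION

We have shown that, for matrices with at least two rows and any feasible row and column sums, uniform convergence of the Curveball algorithm follows from the symmetry of a trade, a count in two rows, and one extremal choice. Neither Ryser's theorem nor a general convergence theorem is needed. The argument is qualitative. For a bound on the number of trades required, we refer to Ref. [8].

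---

[1] I. Miklós and J. Podani, Randomization of presence-absence matrices: Comments and new algorithms, Ecology **85**, 86 (2004).

[2] A. R. Rao, R. Jana, and S. Bandyopadhyay, A Markov chain Monte Carlo method for generating random (0,1)-matrices with given marginals, Sankhyā Ser. A **58**, 225 (1996).

[3] G. Strona, D. Nappo, F. Boccacci, S. Fattorini, and J. San-Miguel-Ayanz, A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals, Nat. Commun. **5**, 4114 (2014).

[4] N. D. Verhelst, An efficient MCMC algorithm to sample binary matrices with fixed marginals, Psychometrika **73**, 705 (2008).

[5] C. J. Carstens, Proof of uniform sampling of binary matrices with fixed row sums and column sums for the fast Curveball algorithm, Phys. Rev. E **91**, 042812 (2015).

[6] H. J. Ryser, Combinatorial properties of matrices of zeros and ones, Can. J. Math. **9**, 371 (1957); *Combinatorial Mathematics*, Carus Mathematical Monographs Vol. 14 (Mathematical Association of America, 1963).

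[7] C. J. Carstens, A. Berger, and G. Strona, A unifying framework for fast randomization of ecological networks with fixed (node) degrees, arXiv:1609.05137.

[8] W. Fu, Q. Qin, and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636.

[9] C. J. Carstens and P. Kleer, Comparing the switch and Curveball Markov chains for sampling binary matrices with fixed marginals, arXiv:1709.07290.

[10] A. Takemura and S. Aoki, Distance-reducing Markov bases for sampling from a discrete sample space, Bernoulli **11**, 793 (2005).

[11] H. Hara and A. Takemura, Connecting tables with zero-one entries by a subset of a Markov basis, arXiv:0908.4461.

[12] W. Doeblin, Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états, Rev. Math. Union Interbalkanique **2**, 77 (1938).

[13] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (American Mathematical Society, Providence, RI, 2017).

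[14] M. Dyer, C. Greenhill, and M. Ullrich, Structure and eigenvalues of heat-bath Markov chains, arXiv:1301.4055.
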